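# The Critical Threshold of a Metaquery: a Data Complexity Dichotomy with an Undecidable Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli placed the data complexity of metaquerying in $TC^0$, and in $AC^0$ when the threshold is zero. We determine exactly when the first bound can be lowered to the second. Fix a schema, a metaquery, an instantiation type, and one of the indices support, cover and confidence. There is a number $\kappa\in[0,1]$ such that the problem is $TC^0$-complete at thresholds strictly between $0$ and $\kappa$, and is in $AC^0$ at all other thresholds.

For support and cover, $\kappa$ is $0$ or $1$ and can be computed. For confidence, $\kappa$ is rational and computable provided that no nontrivial instantiation is recursive. Without this proviso $\kappa$ may be irrational. Moreover, for every fixed rational threshold in $(0,1)$, it is undecidable whether the confidence problem of a given metaquery is in $AC^0$. This holds for each instantiation type, over a fixed schema of three relations. No complexity assumption is used.

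## 1 Introduction

A metaquery is a Horn rule in which some relation names are left as variables. To answer it on a database, one looks for a choice of names under which a plausibility index of the rule exceeds a threshold $k$. Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli [2] analyzed this task for three indices: support, cover and confidence. When only the database varies, they proved that it is in $TC^0$, and that it is in $AC^0$ if $k=0$. Similar upper bounds for association rules appear in [3]. We know of no earlier classification of the positive thresholds.

One might expect a positive threshold to require counting in all but degenerate cases. Consider, however, a schema with two binary relations $h,q$, and the metaquery

$$h(X,Y)\leftarrow P(X,Y),\,P(Y,X).\tag{1}$$

Keep the order of the arguments fixed. If $h$ contains a pair together with its reverse, the choice $P=h$ has confidence $1$. Otherwise no choice has confidence above $1/2$. For $k\ge 1/2$, a single conjunctive query therefore solves the problem. We shall see that for $0<k<1/2$ the problem is $TC^0$-complete.

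We show that every metaquery has such a *critical threshold*. For confidence, no algorithm can tell on which side of it a given $k$ lies. Thus the cases in which the $TC^0$ bound of [2] improves to $AC^0$ have an exact description, but no decidable one.

Undecidable questions of this kind are familiar for Datalog, where boundedness is undecidable [5]. A metaquery, in contrast, involves no fixpoint. Each of its finitely many rules is evaluated once, by comparing counts.

The work closest to ours concerns inequalities between homomorphism counts. Ioannidis and Ramakrishnan [7] proved such inequalities undecidable using Hilbert's tenth problem, and Hatami and Norine [6] did the same for densities. We borrow from [6] the idea of a penalty term that forces densities to encode integers. Undecidability has recently been obtained for Turán densities [8] and for bag containment of conjunctive queries [11, 12].

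We do not use those results, and our setting has an obstacle that they do not face. The two counts in a confidence concern queries that differ by a single atom. Furthermore, a critical threshold in $(0,1)$ arises only if one body atom contains all the variables that the head shares with the body. This restriction makes the question decidable unless the head relation also occurs in the body (Theorem 3.5).

Section 2 fixes the definitions. Section 3 proves the dichotomy and treats the decidable cases. Section 4 proves undecidability, and Section 5 summarizes the results.

## 2 Metaquerying

### 2.1 Syntax and semantics

We use the framework of [2]. Databases are finite and relations have positive arity. A *literal scheme* has the form $Q(Y_1,\dots,Y_n)$, where the $Y_i$ are variables, not necessarily distinct. It is an *atom* if $Q$ is a relation name, and a *relation pattern* if $Q$ is a predicate variable. A *metaquery* **MQ** is a Horn rule built from literal schemes. It is *pure* if each predicate variable has a single arity.

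An *instantiation* $\sigma$ turns the relation patterns into atoms, giving the same relation name to all occurrences of a predicate variable. There are three types:

- *Type 0* keeps every argument list.
- *Type 1* may permute the arguments of each pattern.
- *Type 2* may also use a relation of larger arity, filling the extra places with *padding* variables that occur nowhere else.

Types 0 and 1 apply to pure metaqueries only.

Let $A$ be a set of atoms with variable set $att(A)$. A *solution* of $A$ in a database is an assignment to $att(A)$ that makes every atom true. The *canonical database* $can(A)$ has the variables of $A$ as elements and its atoms as facts. We write $D\to D'$ if there is a homomorphism from $D$ to $D'$. We write $\mathbf 1$ for the one-element database in which every relation is nonempty.

### 2.2 Plausibility indices

The *fraction* $A\uparrow A'$ is the proportion of the solutions of $A$ that extend to solutions of $A\cup A'$. It is $0$ if $A$ has no solution. For a rule with head atom $a_0$ and body $B$,

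$$cnf=B\uparrow\{a_0\},\qquad cvr=\{a_0\}\uparrow B,\qquad sup=\max_{a\in B}\ \{a\}\uparrow B.$$

We write $\varphi(D)$ for the value of a fraction $\varphi$ on $D$. A solution in a direct product $D\times E$ is a pair of solutions, and it extends if and only if both members do. Hence

$$\varphi(D\times E)=\varphi(D)\,\varphi(E).\tag{2}$$

**Definition 2.1** Let $A'_0$ consist of the atoms of $A'$ that are linked to $att(A)$ by a chain of atoms of $A'$ with shared variables. The fraction $A\uparrow A'$ is *trivial* if some substitution that fixes $att(A)$ maps $A'_0$ into $A$.

**Proposition 2.2** *A trivial fraction $A\uparrow A'$ equals $1$ if $A\cup A'$ has a solution, and $0$ otherwise. A nontrivial one is smaller than $1$ on the disjoint union $can(A)\sqcup\mathbf 1$.*

**Proof.** In the trivial case the substitution extends every solution of $A$ to $A'_0$, and the remaining atoms of $A'$ share no variable with $A\cup A'_0$. In the nontrivial case the identity solution of $A$ does not extend, since an extension would map $A'_0$ into the part $can(A)$. □

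## 3 Data complexity of metaquerying

### 3.1 Preliminaries

A *setting* $S$ consists of a schema, a metaquery **MQ**, an index $I\in\{cnf,cvr,sup\}$ and a type $T\in\{0,1,2\}$. Its *rules* are the results of applying type-$T$ instantiations to **MQ**. Up to renaming of padding variables, there are finitely many. The *fractions of $S$* are those that occur in the definition of $I$ for these rules.

For a rational $k\in[0,1)$, the problem $(S,k)$ asks whether some rule has index greater than $k$ on an input database. Equivalently, it asks whether some fraction of $S$ exceeds $k$. Relations are given as bit tables, and circuit classes are logspace uniform.

By [2, Theorems 3.37 and 3.38], $(S,k)$ is in $TC^0$ and $(S,0)$ is in $AC^0$. Completeness for $TC^0$ refers to constant-depth Turing reductions, under which MAJORITY is complete. MAJORITY is not in $AC^0$, even nonuniformly [1, 4].

**Definition 3.1** A database is *clean* for $S$ if all trivial fractions of $S$ vanish on it. The *critical threshold* $\kappa(S)$ is the supremum of $\varphi(D)$ over the fractions $\varphi$ of $S$ and the clean databases $D$. It is $0$ if $S$ has no rules.

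By Proposition 2.2, a database is clean if and only if finitely many fixed conjunctive queries all fail on it. In particular, if $D\to D'$ and $D'$ is clean, then $D$ is clean.

### 3.2 The dichotomy

**Theorem 3.2** *If $k=0$ or $k\ge\kappa(S)$, then $(S,k)$ is in $AC^0$. If $0<k<\kappa(S)$, then $(S,k)$ is $TC^0$-complete, and hence is not in $AC^0$.*

**Proof.** *Membership.* If $k\ge\kappa(S)$, the YES instances are exactly the databases that are not clean. They are defined by a union of conjunctive queries, so the problem is in $AC^0$. The other upper bounds are those of [2].

*Hardness.* Let $0<k<\kappa(S)$, and fix a clean $D$ on which some fraction exceeds $k$. Form the product of the databases $can(A)\sqcup\mathbf 1$ over all nontrivial fractions $A\uparrow A'$ of $S$. By (2) and Proposition 2.2, a sufficiently high power $E$ of this product has $\varphi(E)<k$ for every nontrivial $\varphi$. It also has an element $o$ such that every relation contains $(o,\dots,o)$.

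Let $w\in\{0,1\}^n$ contain at least one zero, and let $p$ be its proportion of ones. Define $\pi:dom(E)\times[n]\to dom(E)$ by $\pi(e,i)=e$ if $w_i=0$, and $\pi(e,i)=o$ otherwise. Let $E_w$ have domain $dom(E)\times[n]$ and contain exactly the facts whose images under $\pi$ are facts of $E$. Since $\pi$ is onto, an assignment is a solution, or an extendable solution, if and only if its image is.

The image of a uniformly random element is $o$ with probability $p$, and is uniform on $dom(E)$ otherwise. Therefore $\varphi(E_w)=F_\varphi(p)$, where $F_\varphi$ is a fixed quotient of polynomials with rational coefficients. Its denominator is positive on $[0,1]$, because the constant assignment $o$ is a solution. Moreover $F_\varphi(0)=\varphi(E)$ and $F_\varphi(1)=1$. By (2), $D\times E_w$ is a YES instance if and only if $p$ lies in

$$Y=\{p\in[0,1]:\ \varphi(D)F_\varphi(p)>k\text{ for some nontrivial }\varphi\}.$$

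The set $Y$ is a finite union of intervals that are open in $[0,1]$. It contains $1$ and avoids a neighbourhood of $0$. So $p^*=\inf Y$ is an algebraic number in $(0,1)\setminus Y$. Fix a positive integer $c$ with $1/c<p^*<1-1/c$ and $(p^*,p^*+1/c]\subseteq Y$.

Given $m$ input bits, put $n=cm$. Append $\lfloor p^*n\rfloor-\lfloor m/2\rfloor$ ones, and then zeros, to obtain a string $w$ of length $n$. At least one zero is appended. If more than half of the input bits are ones, then $p\in(p^*,p^*+1/c]$. Otherwise $p\le p^*$. Thus the map to $D\times E_w$ reduces MAJORITY to $(S,k)$.

Each output bit depends on a bounded number of input bits. The reduction is logspace uniform, since a ratio $j/n$ can be compared with a fixed algebraic number in space $O(\log n)$. □

**Example 3.3** For metaquery (1), with confidence and type 0, a database is clean when $h$ contains no pair together with its reverse. The solutions of $q(X,Y),q(Y,X)$ are closed under reversal, so $\kappa\le1/2$. Equality is attained by $q=\{(1,2),(2,1)\}$ and $h=\{(1,2)\}$.

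The metaquery $h(X)\leftarrow q(X),q'(X)$ has no trivial fraction for any index, so it has $\kappa=1$. The $TC^0$ bound is therefore tight for each index and each positive threshold.

### 3.3 Decidable cases

**Theorem 3.4** *For cover and support, $\kappa(S)\in\{0,1\}$, and $\kappa(S)$ is computable from $S$.*

**Proof.** For a rule $r$, let $K_r$ be the set of all its atoms if $I=cvr$, and of its body atoms if $I=sup$. If $r$ has positive index on $D$, then $can(K_r)\to D$. So $\kappa=0$ if no $can(K_r)$ is clean. This condition is decidable, and we show that $\kappa=1$ when it fails.

Let $can(K_r)$ be clean, with $r=\sigma(\mathbf{MQ})$. If no fraction is trivial, then $\mathbf 1$ is clean and $\kappa=1$. Otherwise choose an instantiation $\sigma_0$, with body $B_0$, and a literal scheme $L$ such that $\{\sigma_0(L)\}\uparrow B_0$ is a trivial fraction of $S$. Put $a=\sigma(L)$. A *twin* of $a$ is another atom of $K_r$ with the same relation name and the same set of variables.

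We first remove the twins. Suppose that $\sigma(L')$ is one. Neither atom contains padding, so $L$ and $L'$ have the same arity and the same variables. By triviality, a substitution fixing these variables maps $\sigma_0(L')$ to $\sigma_0(L)$. This has three consequences:

- The argument list of $L'$ is a permutation of that of $L$.
- If $T=0$, the two lists are equal. Hence there are no twins for type 0.
- If $L'$ is an atom, then $L'=\sigma_0(L)$. The same holds for $L$ itself.

So among $a$ and its twins, at most one comes from a scheme that is already an atom. Call it $a^*$, and let $a^*=a$ if there is none. Redirect to $a^*$ all the patterns that $\sigma$ sends to $a$ or to a twin. The result is still a type-$T$ instantiation, and $K_r$ can only shrink. We may therefore assume that $a$ has no twin.

Let $V$ be the variable set of $a$, and let $s=|V|$. For each $\iota:V\to[n]$, take the copy of $K_r$ in which every $X\in V$ is renamed $(X,\iota(X))$. The union $D_n$ of these copies maps to $can(K_r)$, so it is clean.

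The $n^s$ copies of $a$ all extend to solutions of the body. Any other fact matching $a$ is a copy of another atom with the same relation name and at most $s$ variables. That atom is not a twin, so it has at most $s-1$ variables in $V$, and hence at most $n^{s-1}$ copies. The index of $r$ on $D_n$ is thus at least $n/(n+|K_r|)$, which tends to $1$. □

For confidence, call a rule *trivial* if its fraction is trivial, and *recursive* if its head relation occurs in its body.

**Theorem 3.5** *Let $I=cnf$, and suppose that no nontrivial rule of $S$ is recursive. Then $\kappa(S)$ is rational and computable from $S$.*

**Proof.** If all rules are trivial, then $\kappa=0$. If there are rules and none is trivial, then $\kappa=1$. In the remaining case the head shares variables with the body, and a trivial rule shows that one body scheme contains all of them.

Fix a nontrivial rule with body $B$, and an atom $a_1\in B$ that contains the shared variables. Let $\mathcal A$ be the automorphism group of $can(B)$. For $\Sigma\subseteq\mathcal A$, obtain $B_\Sigma$ from $can(B)$ by adding one copy of the head for each $\alpha\in\Sigma$. In this copy the shared variables are moved by $\alpha$, and the other variables are new. It suffices to prove that the supremum of the rule's confidence over clean databases is

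$$\max\{\,|\Sigma|/|\mathcal A| :\ B_\Sigma\text{ is clean}\,\},$$

where the maximum of the empty set is $0$.

*Upper bound.* For a solution $g$ of $B$ in a clean $D$, let $\Sigma(g)$ be the set of $\alpha$ such that $g\circ\alpha$ extends to the head. Then $B_{\Sigma(g)}\to D$, so $B_{\Sigma(g)}$ is clean. Each map $g\mapsto g\circ\alpha$ permutes the solutions, so the confidence is the average of $|\Sigma(g)|/|\mathcal A|$.

*Lower bound.* We first separate the orbits of atoms, by a counting argument in the style of Lovász [9]. Replace each element $v$ of $can(B)$ by $x_v\ge1$ copies, and each fact by all its copies. Call the result $E$. For $a,a'\in B$, the number of solutions $g$ in $E$ for which $g(a')$ is a copy of $a$ is

$$\sum_{\psi:\ \psi(a')=a}\ \prod_v x_{\psi(v)},$$

where $\psi$ ranges over the endomorphisms of $can(B)$. This polynomial contains the monomial $\prod_vx_v$ if and only if $a$ and $a'$ lie in the same $\mathcal A$-orbit.

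Let $\mu_a$ be the distribution of the fact $g(a)$ for a uniformly random solution $g$. Choose the $x_v$ so that distinct polynomials among those above take distinct values. Then $\mu_a=\mu_{a'}$ if and only if $a$ and $a'$ lie in the same orbit.

Fix a positive $\varepsilon$ smaller than half the distance between any two distinct $\mu_a$. A fact of the power $E^t$ is a sequence of $t$ facts of $E$. Say that it has *kind $a$* if its empirical distribution is within $\varepsilon$ of $\mu_a$. Call a solution $g$ of $B$ in $E^t$ *typical* if $g(a)$ has kind $a$ for all $a\in B$. By the law of large numbers, the proportion of typical solutions tends to $1$.

Let $D_t$ consist of the facts $(a,f)$ of $can(B)\times E^t$ in which $f$ has kind $a$. For typical $g$, a pair $(\psi,g)$ solves $B$ in $D_t$ if and only if $\psi$ sends each atom into its own orbit. The set of such $\psi$ contains the identity and is closed under $\psi\mapsto\alpha\circ\psi$ for $\alpha\in\mathcal A$. So these pairs form a proportion $1-o(1)$ of all solutions in $D_t$, and among them $\psi(a_1)$ is uniform on the orbit of $a_1$.

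Now let $B_\Sigma$ be clean. Consider each assignment of the shared variables in $D_t$ whose first coordinate agrees with some $\alpha\in\Sigma$. Add a head fact for it, using new elements for the other head variables. The rule is not recursive, so $B$ gains no solutions. The resulting database maps to $B_\Sigma$, and the confidence on it is at least $|\Sigma|/|\mathcal A|-o(1)$. □

## 4 Undecidability for confidence

The proof has two parts. We first encode Diophantine equations in the statistics of a random four-cycle in a multigraph. We then show that the supremum of any such statistic appears, after rescaling, as a critical threshold.

### 4.1 Tests on labelled graphs

**Definition 4.1** Let $\Lambda$ be a finite set of *labels*. A *labelled graph* is a finite bipartite multigraph, with at least one edge, in which each edge has a *colour* in $C=\{0,1\}^\Lambda$.

A *sample* consists of left vertices $x_1,x_2$, right vertices $y_1,y_2$ and, for each $i,j\in\{1,2\}$, a sequence of four edges joining $x_i$ to $y_j$. Repetitions are allowed throughout, and a random sample is uniform among all samples.

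For $\ell\in\Lambda$, let $\ell_{ij}$ be the proportion of all edges between $x_i$ and $y_j$ whose $\ell$-bit is $1$. A *moment* is the expectation of a product of at most four such random variables. A *test* is a polynomial in moments, with rational coefficients.

Random samples have three properties that follow directly from the definition.

1. The sixteen edges have the same distribution.
2. Given $x_1,x_2$, the vertices $y_1,y_2$ are independent and identically distributed. The same holds with the sides exchanged.
3. Given the four vertices, the edges are independent, and each is uniform among the edges with its endpoints.

The four vertices need not be independent. We therefore cannot simply use the density inequalities of [6], and we obtain integrality from a circulation instead.

**Lemma 4.2** *From a nonconstant integer polynomial $Q$ in $r$ variables one can compute a test $\Phi$ such that $Q$ has a root in $\mathbb N^r$ if and only if $\Phi(G)>0$ for some labelled graph $G$.*

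**Proof.** We use labels $u,a,b$, and labels $v^i,e^i,s^i,t^i$ for $1\le i\le r$. An omitted subscript stands for $11$. Put

$$U=\mathbb E\,u,\qquad V_i=\mathbb E\,v^i,\qquad \tau=\prod_i\mathbb E\,t^i,\qquad z^i=e^i-s^i-t^i.$$

Let $\Delta$ be the sum of $\mathbb E[(a_{11}-a_{12})^2]$, of $\mathbb E[(b_{11}-b_{21})^2]$ and, for each $i$, of the six terms

$$\mathbb E[z^i_{11}z^i_{12}],\qquad \mathbb E[z^i_{11}z^i_{21}],\qquad \mathbb E[(e^i(b-a))^2],$$

$$\mathbb E[(s^i(b-a-U))^2],\qquad \mathbb E[(t^i(a-V_i))^2],\qquad \mathbb E[(t^ib)^2].$$

All terms are nonnegative. Indeed, by property 2, the two terms involving $z^i$ are the mean squares of $\mathbb E[z^i\mid x_1,x_2]$ and $\mathbb E[z^i\mid y_1,y_2]$.

Let $d=\deg Q$, and let $\tilde Q(U,V)=U^dQ(V/U)$ be the homogenization of $Q$. Compute an integer Lipschitz constant $K$ for $\tilde Q$ on $[0,2]^{r+1}$, in the maximum norm. The test is

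$$\Phi=\tau^2U^{2d}-2\tilde Q(U,V)^2-200K^2\Delta .$$

($\rightarrow$) Let $Q(n_1,\dots,n_r)=0$, and take an integer $N\ge\max(1,n_1,\dots,n_r)$. Let both sides of $G$ be copies of $\{0,\dots,N\}$, with $N$ parallel edges for every pair $(x,y)$. The four vertices of a sample are then independent and uniform. Colour the edges so that the proportions at $(x,y)$ are

$$u=1/N,\qquad a=x/N,\qquad b=y/N,\qquad v^i=n_i/N,$$

$$e^i=[\,x=y\le n_i\,],\qquad s^i=[\,y=x+1\le n_i\,],\qquad t^i=[\,x=n_i,\ y=0\,],$$

where brackets denote truth values. Every row and every column of $z^i$ sums to zero, and the other terms of $\Delta$ vanish pointwise. So $\Delta=0$, $\tilde Q(U,V)=0$ and $\tau U>0$. Hence $\Phi(G)>0$.

($\leftarrow$) Suppose that $Q$ has no root in $\mathbb N^r$, and let $G$ be any labelled graph. If $\tau U=0$, then $\Phi(G)\le0$, so assume $\tau U>0$. Put $\eta=\sqrt\Delta$, and let $f(x)$ be the distance from $x$ to the nearest integer multiple of $U$. The function $f$ is $1$-Lipschitz, has period $U$, and satisfies $f(0)=0$ and $0\le f\le1$.

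Fix $i$ and drop the superscript. Given $x_1,x_2$, the variables $z_{11}$ and $a_{12}$ are independent. By the Cauchy–Schwarz inequality,

$$|\mathbb E[z_{11}f(a_{12})]|\le\mathbb E\,\bigl|\mathbb E[z_{11}\mid x_1,x_2]\bigr|\le\eta .$$

Since $|z|\le2$, replacing $a_{12}$ by $a_{11}$ changes the left side by at most $2\eta$. Thus $|\mathbb E[zf(a)]|\le3\eta$. Exchanging the sides gives $|\mathbb E[zf(b)]|\le3\eta$. Now expand:

$$\mathbb E[z(f(b)-f(a))]=\mathbb E[e(f(b)-f(a))]-\mathbb E[s(f(b)-f(a+U))]+\mathbb E[t(f(a)-f(b))].$$

The left side is at most $6\eta$ in absolute value. The first two terms on the right are each at most $\eta$ in absolute value. The last is within $2\eta$ of $f(V_i)\,\mathbb E\,t$. As $\tau\le\mathbb E\,t$, we obtain $f(V_i)\le10\eta/\tau$.

Let $n_iU$ be a multiple of $U$ nearest to $V_i$. Then $n_i\in\mathbb N$ and $n_iU\le2$. Since $Q(n_1,\dots,n_r)$ is a nonzero integer,

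$$U^d\le|\tilde Q(U,n_1U,\dots,n_rU)|\le|\tilde Q(U,V)|+10K\eta/\tau .$$

Multiplying by $\tau\le1$ and squaring gives $\Phi(G)\le0$. □

### 4.2 From tests to metaqueries

Let $DS$ be the schema with a ternary relation $g$ and two $4$-ary relations $h,q$. We abbreviate $h(Z,Z,Z,Z)$ to $h(Z)$, and likewise for $q$ and for predicate variables. Under each of the three types, a pattern $P(Z)$ can then become only $h(Z)$ or $q(Z)$. This is the sole purpose of the arity $4$. For types 0 and 1, unary relations serve equally well.

**Lemma 4.3** *From a test $\Phi$ and a rational $k\in(0,1)$ one can compute a pure metaquery over $DS$ and a rational $\xi>0$ such that, for confidence and each instantiation type,*

$$\kappa=k+\xi\cdot\sup_G\Phi(G).$$

In the construction, the colour of an edge is written as a set of *marks*, that is, of facts in $h$. Cleanliness can forbid unwanted marks, but it cannot require a mark to be present. A database could therefore bias the body's samples by omitting marks. We arrange that the head inspects an almost uniformly random position, so that omissions cost at least as much confidence as they gain.

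**Proof.** *Step 1: making the test linear.* By property 3, a moment is the expectation of a product of colour bits, with a different edge of the sample used for each factor. A product of moments is obtained from independent samples. Hence we can compute $t\ge1$, $m=16t$, and a function $\lambda:C^m\to2\mathbb Z$ such that $\mathbb E\,\lambda(\chi)$ is a known positive rational multiple of $\Phi(G)$ for every $G$. Here $\chi$ lists the colours of the edges of $t$ independent samples.

*Step 2: encoding the colours.* Choose an integer $J\ge m+2$ with $1-1/J>k$. Choose a multiple $R$ of $J$ such that $kR$ is an integer and

$$J+m\le kR-1,\qquad kR+1\le(R-2J)(1-1/J).$$

Then choose an even $n$ larger than both $m(R+4)$ and $\max|\lambda|$.

For each $\chi\in C^m$, create $n$ *blocks* with *word* $\chi$. Give $(n+\lambda(\chi))/2$ of them the sign $+1$, and the others the sign $-1$. Add signed blocks without a word until the signs sum to zero. Number the blocks $1,\dots,N$, and write $s_\beta$ and $\chi_\beta$ for the sign and word of block $\beta$. Put $\Omega=[N]\times\mathbb Z_R$, and identify block $\beta$ with $\{\beta\}\times\mathbb Z_R$.

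For each colour $c$ we define a set $M^c\subseteq\Omega$. In block $\beta$ it contains:

- the positions $1,\dots,J$;
- the position $J+1+e$ for each $e\in[m]$ with $\chi_\beta(e)=c$, if the block has a word;
- enough positions $j$ with $2J<j<R$ and $J\nmid j$ to bring the total to $kR-s_\beta$.

The choice of $R$ makes this possible. Since the signs sum to zero,

$$M^c\text{ has exactly }k(N-1)R+s_\beta\text{ elements outside block }\beta.\tag{3}$$

Put $W_e=\{1,\dots,J\}\cup\{J+1+e\}$. In each block, the only $J$ cyclically consecutive positions of $M^c$ are $1,\dots,J$. Therefore

$$\{\beta\}\times(W_e+i)\subseteq M^c\iff i=0,\ \beta\text{ has a word, and }\chi_\beta(e)=c.\tag{4}$$

Let $\Gamma$ be the group of permutations of $\Omega$ that permute the blocks arbitrarily and shift each block cyclically by its own amount. A family of subsets of $\Omega$ is *aligned* if there is a single $\gamma\in\Gamma$ such that every member is contained in $\gamma(M^c)$ for some $c$.

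*Step 3: the metaquery.* For a list $U_1,\dots,U_l$ of variables, let $path(U_1,\dots,U_l)$ consist of the atoms $g(V_{i-1},U_i,V_i)$ for $1\le i\le l$. The variables $V_i$ are new at each use. Fix an order of $\Omega$. For a tuple $\mathbf O=(O_\omega)_{\omega\in\Omega}$, write $\mathbf O\gamma=(O_{\gamma(\omega)})_{\omega\in\Omega}$. Define

$$edge(\mathbf O,X,Y,\mathbf Z)=\{q(Z_\omega):\omega\in\Omega\}\ \cup\ \bigcup_{\gamma\in\Gamma}path(\mathbf O\gamma,X,Y,\mathbf Z\gamma).$$

Let $B^-$ consist of $t+1$ groups of atoms that share only the variables $\mathbf O$. Each group has variables $X_1,X_2,Y_1,Y_2$. For each $i,j$ it contains four copies of $edge(\mathbf O,X_i,Y_j,\mathbf Z)$, each with its own tuple $\mathbf Z$.

Let $\mathbf Z^1,\dots,\mathbf Z^m$ be the tuples of the first $t$ groups, in the order used by $\lambda$. Let $\mathbf Z^0$ be one tuple of the last group. Put

$$B=B^-\cup\{h(Z^e_{(1,j)}):e\in[m],\ j\in W_e\},\qquad Z^*=Z^0_{(2,0)}.$$

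For each nonaligned family $\mathcal F$, take a predicate variable $P_{\mathcal F}$ and a set $Bad_{\mathcal F}$ of literal schemes on entirely new ordinary variables. This set has one tuple $\mathbf O'$. For each $M\in\mathcal F$ it contains a copy of $edge(\mathbf O',X^M,Y^M,\mathbf Z^M)$ and the patterns $P_{\mathcal F}(Z^M_\omega)$ for $\omega\in M$. The metaquery is

$$h(Z^*)\ \leftarrow\ B\ \cup\bigcup_{\mathcal F\text{ nonaligned}}\bigl(\{P_{\mathcal F}(Z^*)\}\cup Bad_{\mathcal F}\bigr).$$

A rule in which some $P_{\mathcal F}$ becomes $h$ has its head atom in its body, and is trivial. The only other rule, $\rho$, sends every $P_{\mathcal F}$ to $q$, and is nontrivial.

Note that $q(Z^*)$ already belongs to $B$. So the confidence of $\rho$ is $B\uparrow\{h(Z^*)\}$ if its parts $Bad_{\mathcal F}$ all have solutions, and is $0$ otherwise.

*Step 4: reading a database.* Fix any database and a value $\mathbf o$ of $\mathbf O$. Define a bipartite multigraph $G_{\mathbf o}$ on two copies of the domain. Its edges between $x$ and $y$ are the solutions of $edge(\mathbf O,X,Y,\mathbf Z)$ with $\mathbf O=\mathbf o$, $X=x$ and $Y=y$. The *mark set* of an edge with $\mathbf Z=\mathbf z$ is $\{\omega:h(z_\omega)\text{ holds}\}$. Call $\mathbf o$ a *centre* if $G_{\mathbf o}$ has an edge.

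The solutions of $B^-$ with $\mathbf O=\mathbf o$ are exactly the sequences of $t+1$ samples of $G_{\mathbf o}$. Let $w(\mathbf o)$ be their number.

For $\gamma\in\Gamma$, the definition of $edge$ gives a bijection from the edges of $G_{\mathbf o}$ to those of $G_{\mathbf o\gamma}$. It preserves endpoints and changes a mark set $M$ into $\gamma^{-1}(M)$.

Choose $t+1$ independent samples of $G_{\mathbf o}$, and independently a uniform $\gamma\in\Gamma$. Let $M_0,\dots,M_m$ be the mark sets corresponding to $\mathbf Z^0,\dots,\mathbf Z^m$, and consider the events

$$\mathsf B:\ \gamma(\{1\}\times W_e)\subseteq M_e\text{ for all }e\in[m],\qquad\mathsf H:\ \gamma(2,0)\in M_0.$$

Each map $\mathbf o\mapsto\mathbf o\gamma$ permutes the centres. Averaging over $\gamma$ therefore gives, whenever $B$ has a solution,

$$B\uparrow\{h(Z^*)\}=\frac{\sum_{\mathbf o}w(\mathbf o)\Pr_{\mathbf o}[\mathsf B\wedge\mathsf H]}{\sum_{\mathbf o}w(\mathbf o)\Pr_{\mathbf o}[\mathsf B]}.\tag{5}$$

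Suppose that the mark sets at a centre $\mathbf o$ form an aligned family. Replacing $\mathbf o$ by some $\mathbf o\gamma_0$ changes neither probability, so we may assume that every mark set is contained in some $M^c$. Give each edge one such colour $c$. This makes $G_{\mathbf o}$ a labelled graph. The elements of $M^c$ outside the mark set of the edge are its *missing marks*. Define:

- $\delta_\beta$, the expected number of missing marks in block $\beta$ on an edge of a random sample, and $\delta=\sum_\beta\delta_\beta$. By property 1, it does not matter which edge of the sample is used.
- $p_\beta=\Pr[\chi=\chi_\beta]$, with $p_\beta=0$ for a block without a word.
- $\pi_\beta=\Pr[\{\beta\}\times W_e\subseteq M_e\text{ for all }e\in[m]]$, and $\Pi=\sum_\beta\pi_\beta$.

The construction of the blocks gives

$$\sum_\beta p_\beta=n,\qquad\sum_\beta p_\beta s_\beta=\mathbb E\,\lambda(\chi).\tag{6}$$

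By (4), the event defining $\pi_\beta$ implies $\chi=\chi_\beta$. The converse holds unless one of the $m$ edges has a missing mark in block $\beta$. Hence

$$0\le p_\beta-\pi_\beta\le m\delta_\beta.\tag{7}$$

Again by (4), the event $\mathsf B$ requires $\gamma$ to carry block $1$ to some block $\beta$ with shift zero. So $\Pr_{\mathbf o}[\mathsf B]=\Pi/(NR)$.

Given the action of $\gamma$ on block $1$, the position $\gamma(2,0)$ is uniform outside block $\beta$. Also, $M_0$ is independent of $M_1,\dots,M_m$. By (3), the expected size of $M_0$ outside block $\beta$ is $k(N-1)R+s_\beta-\delta+\delta_\beta$. Consequently, if $\Pi>0$,

$$\Pr\nolimits_{\mathbf o}[\mathsf H\mid\mathsf B]=k+\frac{\sum_\beta\pi_\beta(s_\beta-\delta+\delta_\beta)}{\Pi\,(N-1)R}.\tag{8}$$

Let $\theta=\sup_G\mathbb E\,\lambda(\chi)/n$, which lies in $[-1,1]$. The next claim says that omitting marks does not help.

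**Claim 4.4** $\ \sum_\beta\pi_\beta(s_\beta-\theta-\delta+\delta_\beta)\le0$.

**Proof.** By (6), $\sum_\beta p_\beta(s_\beta-\theta)\le0$. Since $|s_\beta-\theta|\le2$, (7) gives $\sum_\beta\pi_\beta(s_\beta-\theta)\le2m\delta$. Also $\sum_\beta\pi_\beta\delta_\beta\le\delta$. So the sum in the claim is at most $(2m+1-\Pi)\delta$, which settles the case $\Pi\ge2m+1$.

If $\Pi<2m+1$, then (6) and (7) give

$$m\delta\ge n-\Pi>n-2m-1\ge m(R+2).$$

As $\delta_\beta\le R$, every factor $s_\beta-\theta-\delta+\delta_\beta$ is then negative. □

*Step 5: the upper bound on $\kappa$.* Let $D$ be clean, and let $\rho$ have positive confidence on $D$. Suppose that the family $\mathcal F$ of mark sets at some centre is nonaligned. Then $Bad_{\mathcal F}$ has a solution with $h$ in place of $P_{\mathcal F}$. On all other variables, use a solution of the body and head of $\rho$. Together these solve the trivial rule that sends $P_{\mathcal F}$ to $h$ and the other predicate variables to $q$. This contradicts cleanliness.

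So the mark sets at every centre are aligned. By (5), (8) and Claim 4.4, the confidence is at most

$$\kappa^*=k+\frac{\theta}{(N-1)R}.$$

Since $kR>1$, we have $\kappa^*>0$, so this bound also covers confidence $0$.

*Step 6: the lower bound on $\kappa$.* Let $G$ be a labelled graph. Take distinct elements $o_\omega$, the vertices of $G$, and elements $z_{\epsilon,\omega}$ for each edge $\epsilon$. For each edge $\epsilon$ between $x$ and $y$, and each $\gamma\in\Gamma$, add a $g$-path on new nodes that spells $(\mathbf o\gamma,x,y,\mathbf z_\epsilon\gamma)$. Let $q$ hold on every $z_{\epsilon,\omega}$. Let $h$ hold on $z_{\epsilon,\omega}$ if and only if $\omega\in M^c$, where $c$ is the colour of $\epsilon$.

These paths have disjoint nodes, and they have the same length as the paths in the metaquery. So the centres are exactly the tuples $\mathbf o\gamma$, and $G_{\mathbf o\gamma}$ is a copy of $G$ up to isolated vertices. Its mark sets have the form $\gamma^{-1}(M^c)$.

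It follows that no $Bad_{\mathcal F}$ has a solution with $h$, since such a solution would show $\mathcal F$ to be aligned. The database is therefore clean. Every $Bad_{\mathcal F}$ has a solution with $q$, obtained by sending all its copies of $edge$ to one edge.

No marks are missing, so $\delta=0$ and $\pi_\beta=p_\beta$. By (5), (6) and (8), the confidence of $\rho$ is

$$k+\frac{\mathbb E\,\lambda(\chi)}{n(N-1)R}.$$

Taking the supremum over $G$ gives $\kappa=\kappa^*$. By Step 1, this has the required form. □

### 4.3 The undecidability theorem

**Theorem 4.5** *Fix a rational $k\in(0,1)$ and a type $T\in\{0,1,2\}$. Consider the set of pure metaqueries over $DS$ whose confidence problem, with threshold $k$ and type $T$, has data complexity in $AC^0$. This set is complete for the co-recursively enumerable sets. In particular, it is undecidable.*

**Proof.** *Membership.* By Theorem 3.2, the problem lies outside $AC^0$ if and only if some rule has confidence above $k$ on some clean database. One can search for such a database.

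*Hardness.* By Matiyasevich's theorem [10], the integer polynomials with a root in the natural numbers form a complete recursively enumerable set. Given a nonconstant polynomial $Q$, apply Lemmas 4.2 and 4.3. The resulting metaquery has $\kappa>k$ if and only if $Q$ has such a root. By Theorem 3.2, its problem at threshold $k$ is $TC^0$-complete in that case, and is in $AC^0$ otherwise. □

**Corollary 4.6** *For confidence and each instantiation type, some metaquery over $DS$ has an irrational critical threshold.*

**Proof.** The moment $U=\mathbb E\,u_{11}$ takes exactly the rational values in $[0,1]$. So the test $U-U^3$ has supremum $2/(3\sqrt3)$. Apply Lemma 4.3. □

## 5 Conclusions

For each of the three indices of [2], every fixed metaquerying problem is either in $AC^0$ or $TC^0$-complete. The second case occurs exactly when $0<k<\kappa$. Figure 1 records what can be said about $\kappa$. In [2], confidence stands apart from support and cover by its higher combined complexity. In data complexity the three indices share the same two classes, and confidence stands apart because its classification is undecidable.

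| Index | Restriction | Critical threshold | Is the problem in $AC^0$? |
|---|---|---|---|
| $sup$, $cvr$ | none | $0$ or $1$ | decidable (Th. 3.4) |
| $cnf$ | no nontrivial rule is recursive | rational | decidable (Th. 3.5) |
| $cnf$ | none | may be irrational (Cor. 4.6) | co-r.e.-complete for each fixed rational $k\in(0,1)$ (Th. 4.5) |

Figure 1: Summary of the results, for instantiation types 0, 1 and 2.

Two questions remain open. The metaqueries of Section 4 are cyclic, and we do not know whether the classification is decidable for acyclic ones. Our reduction also gives no computable gap between $\kappa$ and $k$, so it does not settle whether $\kappa$ can always be approximated to a prescribed precision.
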